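\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dstar}{d^{\star}}

\title{\textbf{Readout Degree Sets the Reach of a Kerr Loop:\\
Every Volterra Kernel from One Mode}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
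Light circulating through a Kerr element responds to products of its past inputs,
and the resulting Volterra kernel can have high rank. A task, however, asks for a
particular kernel. We ask which kernels one fixed Kerr loop can be trained to
produce, and answer in an exact open-system model, with no expansion in the Kerr
strength. One mode can produce all of them, and the resource it spends is the
degree of the homodyne readout. For every nontrivial Kerr phase $\chi$ and almost
every choice of the other parameters, a linear readout of the quadrature moments of
degree at most $d$ realizes every second-order response on $M$ lags \emph{if and only
if} $d\ge M$ (Theorem~\ref{thm:degree}). A coherently driven Gaussian reservoir
needs $M$ quadratures for the same job, however high its readout degree. One degree
of readout is therefore worth exactly one quadrature of hardware. The mechanism is
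the Fock ladder: each photon-number rung filters the input at its own rate, and the
Kerr phase makes every rung visible. At higher orders the answer depends on
arithmetic (Theorem~\ref{thm:all}). If $\chi/2\pi$ is irrational, almost every loop
realizes all kernels of every order $\nu$ and depth $M$, and for even $\nu$ the
optimal degree is $\Theta(M^{\nu/2})$. If $\chi/2\pi$ is rational, some kernels are
out of reach of every observable, at every loss and drive. These are statements
about exact expectation values; we make no claim of efficiency in measurement shots.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

In a reservoir computer the physical system is fixed and only the readout weights
are trained. What the machine can compute is thus a linear space, the span of the
responses of its measured features. Soh~\cite{soh2026} recently proposed measuring
the benefit of a Kerr feedback loop by the \emph{rank} of the cross-time Volterra
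kernels in this space. He argues that the rank grows with the number of surviving
round trips, so that one nonlinear mode can replace many Gaussian ones. This paper
asks the next question. Given a kernel, can the loop be trained to produce
\emph{that} kernel, and what must be measured to do so?

\paragraph{Why rank is not reach.}
A single matrix can have full rank. The symmetric kernels on $M$ lags form a space
of dimension $M(M+1)/2$, while one mode read at degree two offers five nonconstant
features. No amount of feedback closes this gap, because feedback changes the
features without adding any. To reach every kernel one must measure higher moments,
and it is not clear that this helps. The higher moments of a Gaussian mode are
functions of its first two. In a noiseless classical Kerr loop they are functions
of a single complex amplitude.

\paragraph{Why one quantum mode is enough.}
Under a weak drive, the amplitude for the loop to hold $p$ photons is multiplied on
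each round trip by its own complex factor $\lambda_p$. Each rung of the Fock ladder
is therefore a filter with its own pole. In a linear loop these filters are hidden,
since the state stays coherent and the first rung determines the others. Any
nontrivial Kerr phase exposes all of them, for almost every loss and detuning. A
moment $\langle a^{\dagger p}a^q\rangle$ then multiplies the output of rung $q$ by
the conjugate output of rung $p$. There are $\binom{d+2}{2}$ moments of degree at
most $d$, and there are $\binom{M+2}{2}$ Volterra coefficients of order at most two
on $M$ lags. We prove that at $d=M$ the resulting square matrix is generically
invertible, so that no moment is wasted.

\paragraph{Why the arithmetic of the Kerr phase matters.}
Adding a photon before the Kerr element has the same effect as adding it afterwards
and rotating the earlier field by $\chi$. Terms in which an input acts $0,1,2,\dots$
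times thus carry rotations by different multiples of $\chi$, and can be told apart
as long as those rotations differ. If $\chi/2\pi$ is rational the rotations repeat.
The loop is then a finite superposition of Gaussian reservoirs, and at high order
it inherits their limits.

\paragraph{The price.}
High moments of a weak field are expensive to estimate, and our constructions use
large weights. We determine what a given readout degree can represent. We do not
show that the representation is cheap to measure.

\paragraph{Relation to prior work.}
The architecture, the moment readout and the comparison of kernels on a finite
window come from~\cite{soh2026}. That paper also inverts a Vandermonde system to
match responses of depth $M\le2N$ with $N$ modes. Gaussian reservoirs are universal
as a family of growing size~\cite{nokkala2021}. Ehlers et al.~\cite{ehlers2026} match
arbitrary kernels of depth $M$ with an atom in front of a mirror. Their theorem is
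set in a linear limit and uses $M$ field modes, and they leave the nonlinear node
open. Our theorems concern a nonlinear node and use one mode for all $M$.

The idea that the Fock space of one Kerr oscillator can serve as a large reservoir
is due to Govia et al.~\cite{govia2021}, who studied it numerically; see
also~\cite{motamedi2023}. Emerson~\cite{emerson2026} proves that the response of a
monitored nonlinear mode to its measurement record generically has unbounded rank.
Operator-valued Volterra kernels are used in~\cite{kim2026} to analyse quantum
reservoirs. To our knowledge, it has not been shown that one mode spans all kernels,
and neither the exact degree nor the arithmetic obstruction has appeared before.

We borrow three standard ideas: the bound on capacity by the number of
features~\cite{dambre2012}, the pure-state expansion of a weakly driven
cavity~\cite{carmichael1991}, and the decomposition of a rational Kerr gate into
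finitely many rotations~\cite{yurke1986,averbukh1989}.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:kernels} gives the
lower bounds. Section~\ref{sec:lemmas} reduces the problem to power series in one
variable and analyses them. Section~\ref{sec:main} proves the degree law and
Section~\ref{sec:all} treats all orders. Section~\ref{sec:tasks} passes from kernels
to approximation of tasks.

\section{Setup and standing hypotheses}
\label{sec:setup}

\paragraph{The loop.}
One mode, with annihilation operator $a$ and $\hat n=a^\dagger a$, circulates once
per input symbol. It passes a Kerr element and then a coupler fed by a fresh coherent
pulse. One round trip is the channel
\begin{equation}
T_\beta\rho=D(\beta)\,L(K\rho K^\dagger)\,D(\beta)^\dagger,\qquad
K=e^{-i\theta\hat n-i\chi\hat n(\hat n-1)/2},
\label{eq:channel}
\end{equation}
where $D(\beta)=e^{\beta a^\dagger-\bar\beta a}$ and $L$ is pure loss with amplitude
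transmissivity $\eta$:
\begin{equation}
L(\ket p\bra q)=\sum_j\sqrt{\tbinom pj\tbinom qj}\;\eta^{p+q-2j}(1-\eta^2)^j\,
\ket{p-j}\bra{q-j}.
\label{eq:loss}
\end{equation}
This is a minimal version of the architecture of~\cite{soh2026}, with one time bin,
one coupler and no squeezing. We write
\[
\lambda=\eta e^{-i\theta},\qquad \omega=e^{-i\chi},\qquad
\lambda_p=\lambda^p\omega^{p(p-1)/2}.
\]

\begin{hypothesis}[Coherent injection]\label{H1}
A real input $u$ enters only through $\beta=g\,b(u)$, where
$b(u)=1+b_1u+b_2u^2+\cdots$ is a smooth complex function, the \emph{encoding}.
\end{hypothesis}

\begin{hypothesis}[Loss]\label{H2}
$0<\eta<1$.
\end{hypothesis}

\begin{hypothesis}[Seed and slope]\label{H3}
$g>0$ and $b_1\ne0$.
\end{hypothesis}

These hypotheses are in force throughout.

\paragraph{Steady state.}
For $s>1$ let $X_s$ be the Banach space of Fock matrices with finite norm
$\sum_{p,q}|\rho_{pq}|s^{p+q}$. Appendix~\ref{app:steady} proves the following.

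\begin{lemma}[Regularity]\label{lem:steady}
On each $X_s$, the map $T_\beta$ is compact and is entire in $\beta,\bar\beta$ taken as
independent variables. For every real $g$, the restriction of $T_g$ to traceless
matrices has spectral radius less than one. Hence $T_g$ has a unique steady state
$\rho_g$ in $X_s$. It does not depend on $s$, attracts every state in $X_s$, and is
real-analytic in $g$.
\end{lemma}

\paragraph{Readout.}
A \emph{degree-$d$ readout} is a real linear combination of the symmetric quadrature
moments of degree at most $d$, the constant included, as in~\cite[Eq.~(4)]{soh2026}.
Reordering does not raise the degree. So it is equivalently a real-valued linear
combination of
\[
G_{pq}=\tr(\rho\,a^{\dagger p}a^q),\qquad p+q\le d .
\]
Each $G_{pq}$ is a bounded functional on $X_s$.

\section{Kernels, completeness, and the counting bound}
\label{sec:kernels}

From now on $u_m$ is the input injected $m$ steps before the readout. If the inputs
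older than $M$ lags are zero, the state is
\begin{equation}
\rho(u)=T_{gb(u_0)}T_{gb(u_1)}\cdots T_{gb(u_{M-1})}\,\rho_g .
\label{eq:state}
\end{equation}
The Volterra kernels~\cite{boyd1985} of a readout on these $M$ lags are its Taylor
coefficients at $u=0$. We call its Taylor polynomial of order $\nu$ its
\emph{$\nu$-jet}. The $\nu$-jets form a space of dimension $\binom{M+\nu}{\nu}$.

\begin{definition}[Completeness]
The loop is \emph{$(M,\nu)$-complete at degree $d$} if every real polynomial of degree
at most $\nu$ in $u_0,\dots,u_{M-1}$ is the $\nu$-jet of some degree-$d$ readout. We write
$\dstar(M,\nu)$ for the least such $d$, and $\dstar=\infty$ if there is none.
\end{definition}

Completeness prescribes all kernels up to order $\nu$ at once. For example, it
allows a single product $u_1u_3$ to be selected while every other term of order at
most two on the window is cancelled.

\begin{proposition}[Counting bound]\label{prop:count}
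\begin{enumerate}[label=(\alph*)]
\item Completeness at degree $d$ requires $\binom{d+2}2\ge\binom{M+\nu}\nu$. Reaching
every symmetric bilinear kernel on $M$ lags requires $d\ge M$, even if the lower-order
kernels are left free.
\item Suppose that the state of a reservoir is described by $n$ real coordinates
depending smoothly on the inputs, and allow any smooth function of them as a readout.
Reaching every symmetric bilinear kernel on $M$ lags requires $n\ge M$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) There are $\binom{d+2}2$ features, and the constant one has no bilinear kernel.
The second claim follows because $\binom{d+2}2-1\ge\binom{M+1}2$ forces $d\ge M$.

(b) By the chain rule, the bilinear kernel is a linear function of the first and
second derivatives of the readout at the operating point. There are
$\binom{n+2}2-1$ of these, so $n\ge M$.
\end{proof}

Part (b) applies with $n=2N$ to a coherently driven Gaussian reservoir of $N$ modes,
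and with $n=N(2N+3)$ if its covariance also carries the input. It applies with $n=2$
to the mean-field version of \eqref{eq:channel}. In each case the complete memory
depth is bounded, whatever the readout degree.

\section{Three lemmas}
\label{sec:lemmas}

Identify $\ket p$ with $z^p/\sqrt{p!}$, so that $a^\dagger$ is multiplication by $z$.
On formal power series define
\[
Sz^p=\lambda_pz^p,\qquad A=e^zS .
\]
Thus $S$ is a passage through the loop in which no photon is lost. For a sequence
$(v_m)_{m\ge0}$ with $|v_m|\le2$, put
\begin{equation}
f=\sum_{p\ge0}\psi_pz^p=\lim_{n\to\infty}e^{v_0z}S\,e^{v_1z}S\cdots e^{v_nz}S\,1 .
\label{eq:f}
\end{equation}
Each coefficient converges geometrically and uniformly in $v$. Indeed, the factors
preserve the constant term, and on series without constant term they are triangular
with diagonal entries $|\lambda_p|\le\eta$.

Let $f_*$ be the series for $v_m\equiv1$. It satisfies $Af_*=f_*$ and $f_*(0)=1$. Its
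coefficients are rational in $\lambda$ and regular for $|\lambda|<1$, and $f_*=e^z$ at
$\lambda=0$. If $v_m=1+w_m$ and $w_m=0$ for $m\ge M$, then
\begin{equation}
f=e^{w_0z}A\,e^{w_1z}A\cdots A\,e^{w_{M-1}z}f_* .
\label{eq:fw}
\end{equation}
We regard the $\psi_p$ as functions of $u$ through $w_m=b(u_m)-1$. The Kerr phase
enters the proofs through one identity, which is checked on monomials:
\begin{equation}
z^i\,Sh=\lambda_i^{-1}\,S\big[z^ih(\omega^{-i}z)\big].
\label{eq:twist}
\end{equation}

\begin{lemma}[Weak-seed reduction]\label{lem:weak}
\begin{enumerate}[label=(\alph*)]
\item For small $g$, the state $\lim_nT_{gv_0}\cdots T_{gv_n}\rho$ exists and does not depend
on the initial state $\rho\in X_s$. Uniformly in $v$, its moments satisfy
\begin{equation}
G_{pq}=p!\,q!\,g^{p+q}\big(\overline{\psi_p}\,\psi_q+O(g)\big).
\label{eq:weak}
\end{equation}
\item If the $\nu$-jets of the functions $\overline{\psi_p}\psi_q$, $p+q\le d$, span all
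complex $\nu$-jets on $M$ lags, then the loop is $(M,\nu)$-complete at degree $d$ for all
$g>0$ outside a countable set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Treat $g$, $v_m$ and $\bar v_m$ as independent complex variables, with
$|v_m|,|\bar v_m|\le2$. The maps $T_{gv_m}$ preserve the trace, by analytic continuation.
By Lemma~\ref{lem:steady}, $T_0$ is a strict contraction on traceless matrices in an
equivalent norm. The same holds for all $T_{gv_m}$, uniformly, when $|g|$ is small. The
limit therefore exists, forgets $\rho$, and is a uniform limit of uniformly bounded
analytic functions. It suffices to compute the Taylor coefficients in $g$ for a
finite product applied to the vacuum.

Give $\ket p\bra q$ the degree $p+q$. In
\[
D(\beta)\rho D(\beta)^\dagger
=e^{-\beta\bar\beta}e^{\beta a^\dagger}e^{-\bar\beta a}\,\rho\,
e^{-\beta a^\dagger}e^{\bar\beta a},
\]
each power of $g$ raises the degree by at most one. Equality occurs only for
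$a^\dagger$ on the left or $a$ on the right. The gate $K$ preserves the degree, and the
terms $j\ge1$ in \eqref{eq:loss} lower it. So the coefficient of $g^n$ has degree at
most $n$. Its part of degree $n$ is obtained by evolving the ket with
$e^{v_ma^\dagger}S$ and the bra with the adjoint. Finally, $G_{pq}$ vanishes on
matrices of degree below $p+q$, and on degree $p+q$ it equals
$\sqrt{p!q!}\,\rho_{qp}$. This gives \eqref{eq:weak}.

(b) By Cauchy's estimates, \eqref{eq:weak} may be differentiated in the $v_m$ and
$\bar v_m$ at $v=1$. The matrix of Taylor coefficients in $u$ of the functions
$g^{-p-q}G_{pq}/(p!q!)$ therefore tends, as $g\to0$, to that of the
$\overline{\psi_p}\psi_q$. By \eqref{eq:state} and Lemma~\ref{lem:steady}, this matrix is
real-analytic on all of $g>0$. A maximal minor with a nonzero limit thus has only
isolated zeros. Away from them every real jet is reached by a complex combination
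of the $G_{pq}$, and hence by its real part.
\end{proof}

The weak seed is only a device for showing that a determinant is not identically
zero. Part (b) covers strong seeds as well.

\begin{lemma}[Every rung is visible]\label{lem:rung}
For each $p\ge1$ there is a combination $\varphi_p=\psi_p+\sum_{i<p}\alpha_{pi}\psi_i$ with
\begin{equation}
\varphi_p=c_p\sum_{m\ge0}\lambda_p^{\,m}w_m+O(\|w\|_\infty^2).
\label{eq:rung}
\end{equation}
The coefficient $c_p$ is rational in $\lambda$, and as $\lambda\to0$,
\[
c_p=\frac{\lambda_p}{\lambda}
\left(\frac{(\omega^{-1}-1)^{p-1}}{(p-1)!}+O(\lambda)\right).
\]
Hence, if $\omega\ne1$, all the $c_p$ are nonzero for $\lambda$ outside a countable set.
\end{lemma}

\begin{proof}
We construct a linear functional $y$ on power series with $y\circ A=\lambda_py$. Put
$y(h)=y'(e^{-z}h)$, and write $y'_i=y'(z^i)$. Take $y'_p=1$ and $y'_i=0$ for $i>p$. The
eigenvalue equation reads $y'(Sh)=\lambda_py'(e^{-z}h)$, and it is solved by the
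downward recursion
\[
y'_i=\frac{\lambda_p}{\lambda_i-\lambda_p}
\sum_{r=1}^{p-i}\frac{(-1)^r}{r!}\,y'_{i+r},\qquad i<p .
\]
The prefactor is regular for $|\lambda|<1$ and vanishes at $\lambda=0$. So at $\lambda=0$
the functional $y'$ extracts the coefficient of $z^p$.

Let $\varphi_p=y(f)$, which has the required triangular form. Since $Af_*=f_*$ and
$\lambda_p\neq1$, we have $y(f_*)=0$. By \eqref{eq:fw}, the coefficient of $w_m$ in
$\varphi_p$ is $y(A^mzf_*)=\lambda_p^mc_p$, where $c_p=y(zf_*)$. The remainder in
\eqref{eq:rung} is uniform, by Cauchy's estimates and the uniform convergence in
\eqref{eq:f}.

By \eqref{eq:twist}, $zf_*=zAf_*=\lambda^{-1}A[zf_*(z/\omega)]$. Therefore
\[
c_p=\frac{\lambda_p}\lambda\;y'\big(e^{-z}\,z\,f_*(z/\omega)\big).
\]
At $\lambda=0$ the last factor is the coefficient of $z^p$ in $ze^{(\omega^{-1}-1)z}$.
\end{proof}

For instance, $c_2=\lambda(1-\omega)/[(1-\lambda)(1-\lambda\omega)]$, which vanishes exactly when the
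Kerr phase is trivial.

\begin{lemma}[Multiplicity estimate]\label{lem:mult}
Suppose that $\omega^i\ne1$ for $1\le i\le j$, and put
\[
n(M,j)=\binom{M+j+1}{j}+\binom{M+j}{j}-j-1 .
\]
For all but finitely many $\lambda$ in the unit disc, the $j$-jets of the functions
$\psi_p$, $p<n(M,j)$, span all $j$-jets in $w_0,\dots,w_{M-1}$.
\end{lemma}

\begin{proof}
Fix $\omega$ and work over the field $\C(\lambda)$. Let $\mathcal O$ be the ring of rational
functions regular at $\lambda=0$. The \emph{valuation} of a rational function is its order
of vanishing there. Let $V(M,j)$ be the $\C(\lambda)$-span of the Taylor coefficients in
$w$ of \eqref{eq:fw} of order at most $j$. These coefficients are
$r=\binom{M+j}j$ power series in $z$. We prove the following by induction on $M$, for $j$
and all smaller orders together.

\emph{Claim.} The space $V(M,j)$ has a basis of $r$ series in $\mathcal O[[z]]$ whose values
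at $\lambda=0$ are $e^zP_1,\dots,e^zP_r$, where the $P_k$ are linearly independent
polynomials of degree less than $n(M,j)$.

For $M=0$ the basis is $f_*$, and $n(0,j)=1$. For $M\ge1$, \eqref{eq:fw} and
\eqref{eq:twist} give
\[
V(M,j)=\sum_{i=0}^jz^iA\,V(M-1,j-i)=e^zS\,U,
\]
where $U$ is spanned by the series $z^ih(\omega^{-i}z)$ with $0\le i\le j$ and
$h\in V(M-1,j-i)$.

Let $h$ run through the bases supplied by the induction hypothesis. We obtain
$\sum_i\binom{M-1+j-i}{j-i}=r$ generators of $U$ in $\mathcal O[[z]]$. At $\lambda=0$ they
take the form
\[
z^iP(\omega^{-i}z)\,e^{\omega^{-i}z},\qquad \deg P<n(M-1,j-i).
\]
The exponents $1,\omega^{-1},\dots,\omega^{-j}$ are distinct, so these $r$ functions are
linearly independent. They all solve one differential equation with constant
coefficients, of order
\[
n=\sum_{i=0}^j\big(i+n(M-1,j-i)\big)=n(M,j).
\]
A nonzero solution cannot vanish to order $n$ at $z=0$. Hence the $r$ functions remain
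independent modulo $z^n$.

Take a nonzero $h\in U$. Scale it so that its coordinates in these generators lie in
$\mathcal O$ and do not all vanish at $\lambda=0$. Then $h\in\mathcal O[[z]]$, and one of
its first $n$ coefficients has valuation zero. The map $S$ raises the valuation of the
coefficient of $z^p$ by exactly $p$. So one of the first $n$ coefficients of $Sh$ has
valuation less than $n$, while all later ones have valuation at least $n$. We conclude:
\begin{quote}
$(*)$ In a nonzero element of $SU$, the least valuation of a coefficient is attained
only among the first $n$ coefficients.
\end{quote}
In particular, truncation modulo $z^n$ is injective on $SU$. Gaussian elimination, always
pivoting on an entry of least valuation, gives a basis of $SU$ whose truncations lie
in $\mathcal O^n$ and stay independent at $\lambda=0$. By $(*)$, this basis lies in
$\mathcal O[[z]]$ and reduces at $\lambda=0$ to polynomials of degree less than $n$.
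Multiplying by $e^z$ proves the claim.

The claim shows that the $r$ Taylor coefficients spanning $V(M,j)$ are independent
modulo $z^n$. So the $n\times r$ matrix whose rows are the $j$-jets of
$\psi_0,\dots,\psi_{n-1}$ has an $r\times r$ minor that is a nonzero rational function of
$\lambda$. This minor has finitely many zeros.
\end{proof}

\section{Main theorem: the degree law}
\label{sec:main}

\begin{theorem}[One degree per lag]\label{thm:degree}
Let $\chi\notin2\pi\mathbb Z$. For all $\lambda$ outside a subset of the unit disc of area
zero, the following hold.
\begin{enumerate}[label=(\alph*)]
\item \textbf{(Any encoding.)} For every encoding and all seeds $g$ outside a countable
set,
\[
M\le\dstar(M,2)\le M+1\qquad\text{for every }M\ge1 .
\]
\item \textbf{(Generic encoding.)} For each $b_1\ne0$, each encoding with
$\operatorname{Im}(b_2/b_1)$ outside a countable set, and all seeds $g$ outside a
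countable set,
\[
\dstar(M,2)=M\qquad\text{for every }M\ge1 .
\]
Every second-order response on $M$ lags is then produced by exactly one degree-$M$
readout.
\end{enumerate}
\end{theorem}

The number $\operatorname{Im}(b_2/b_1)$ is proportional to the curvature of the path that
the encoding traces in phase space.

\begin{proof}
The lower bound is Proposition~\ref{prop:count}. Countable unions of null sets are
null, and countable unions of countable sets are countable, so we may fix $M$. Discard the
$\lambda$ for which some $c_p$ vanishes or some $\lambda_p$, $p\ge1$, is real. Since
$|\lambda_p|=\eta^p$, the numbers $\lambda_p$ and $\bar\lambda_p$, $p\ge1$, are then all distinct.

\emph{Step 1: the features.} Put $\varphi_0=1$. The change from $\psi_p$ to $\varphi_p$ is
triangular, so the products $\varphi_p\overline{\varphi_q}$ with $p+q\le d$ have the same
span as the functions in Lemma~\ref{lem:weak}(b). Let $\sigma=b_2/b_1$. By
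\eqref{eq:rung},
\begin{equation}
\frac{\varphi_p}{b_1c_p}=\sum_{m<M}\lambda_p^mu_m+\sigma\sum_{m<M}\lambda_p^mu_m^2+Q_p(u)+O(|u|^3),
\label{eq:phi2}
\end{equation}
where $Q_p$ is a quadratic form that does not depend on $b_2$.

Let $\Lambda$ be a complex-linear functional on $2$-jets that annihilates all these
products. We must show that $\Lambda=0$. The product with $p=q=0$ gives $\Lambda(1)=0$.
Define
\[
\mu_m=\Lambda(u_m),\qquad C_{mm'}=\Lambda(u_mu_{m'}),\qquad
C(x,y)=\sum_{m,m'<M}C_{mm'}x^my^{m'} .
\]
The polynomial $C$ is symmetric. The products with $p,q\ge1$ give
\begin{equation}
C(\lambda_p,\bar\lambda_q)=0\qquad(p,q\ge1,\ p+q\le d).
\label{eq:grid}
\end{equation}

\emph{Step 2: a basis adapted to both ladders.} For $j=1,\dots,M$ let
\[
E_j(x)=\prod_{i=1}^{j-1}(x-\lambda_i)\prod_{i=1}^{M-j}(x-\bar\lambda_i)
=\sum_{m<M}E_{jm}x^m .
\]
The value $E_j(\lambda_p)$ is zero for $p<j$ and nonzero for $p=j$. So the $E_j$ form a basis
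of the polynomials of degree less than $M$, and the evaluations at
$\lambda_1,\dots,\lambda_p$ span the first $p$ coordinate functionals of this basis. In the
same way, the evaluations at $\bar\lambda_1,\dots,\bar\lambda_q$ span the last $q$.

Write $C(x,y)=\sum_{i,j}C'_{ij}E_i(x)E_j(y)$, with $C'$ symmetric. Then \eqref{eq:grid} implies
\[
C'_{ij}=0\qquad\text{whenever }i+(M+1-j)\le d .
\]

If $d=M+1$, all entries with $i\le j$ vanish, so $C=0$. Applying $\Lambda$ to \eqref{eq:phi2}
then gives $\sum_m\lambda_p^m\mu_m=0$ for $p=1,\dots,M$. By Vandermonde's determinant, $\mu=0$. With
Lemma~\ref{lem:weak}(b), this proves (a).

\emph{Step 3: the last degree.} If $d=M$, the entries with $i<j$ vanish, and by symmetry
$C'$ is diagonal. Thus $C_{mm'}=\sum_j\gamma_jE_{jm}E_{jm'}$ for some $\gamma\in\C^M$. In
particular
\[
C_{mm}=(H\gamma)_m,\qquad H_{mj}=E_{jm}^2 .
\]
Apply $\Lambda$ to \eqref{eq:phi2} for $p=1,\dots,M$, and invert the Vandermonde matrix
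$(\lambda_p^m)$. Do the same for the complex conjugates of these features. We obtain
\[
\mu+\sigma H\gamma+R\gamma=0,\qquad \mu+\bar\sigma H\gamma+R'\gamma=0,
\]
where the $M\times M$ matrices $R$ and $R'$ do not depend on $b_2$. Subtracting,
\[
\big(2i\,\operatorname{Im}\sigma\;H+R-R'\big)\gamma=0 .
\]
If $\det H\ne0$, the determinant of this system is a polynomial of degree exactly $M$ in
$\operatorname{Im}\sigma$. Outside at most $M$ values of $\operatorname{Im}\sigma$ we get
$\gamma=0$, and then $\mu=0$.

It remains to show that $\det H\ne0$ for almost every $\lambda$. This determinant is a
polynomial in $\lambda$ and $\bar\lambda$. Treat them as independent variables, and set
$\lambda=0$ with $\bar\lambda\ne0$. Then $E_j=x^{j-1}\prod_{i\le M-j}(x-\bar\lambda_i)$, so $H$ is
triangular with nonzero diagonal. The polynomial is therefore not zero, and its zero set in the disc has area
zero. Lemma~\ref{lem:weak}(b) now proves (b). The readout is unique because the
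numbers of features and of coefficients agree.
\end{proof}

\begin{remark}[The exchange rate]
The bound $2N\ge M$ for coherent Gaussian reservoirs is attained. Take $N$ uncoupled
modes with a linear encoding, whose poles and conjugate poles are all distinct. Their
means span the linear forms on $2N$ lags, so degree two gives every quadratic polynomial. The
optimal resources for complete second-order response on $M\ge2$ lags are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
reservoir & modes & readout degree\\
\midrule
coherent Gaussian & $\lceil M/2\rceil$ & $2$\\
generic Kerr loop & $1$ & $M$\\
\bottomrule
\end{tabular}
\end{center}
The feedback depth of~\cite{soh2026}, which is fixed by $\eta$, does not appear. It
affects the size of the signals, but the theorem holds for almost every $\eta$,
however small.
\end{remark}

\begin{remark}[Equalization]
In~\cite{soh2026} a single Kerr mode at low readout degree is said to realize the
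equalizer kernel of a generic depth-$M$ channel. For a fixed loop read at one time and
at degree two, the available kernels lie in a space of dimension five, so this can
hold only for special channels once $M\ge3$. Theorem~\ref{thm:degree} shows that one mode
does suffice for all such kernels on the window, and gives the degree required.
\end{remark}

\section{All orders: an arithmetic dichotomy}
\label{sec:all}

\begin{theorem}[Completeness and resonance]\label{thm:all}
\begin{enumerate}[label=(\alph*)]
\item \textbf{(Nonresonant orders.)} Fix $\chi$. For all $\lambda$ outside a countable set,
every encoding, and all seeds $g$ outside a countable set, the following holds. If
$\omega^i\ne1$ for $1\le i\le j=\lceil\nu/2\rceil$, then for every $M$,
\[
\sqrt{2/\nu!}\;M^{\nu/2}-2\ \le\ \dstar(M,\nu)\ <\ 4\binom{M+j+1}{j}.
\]
\item \textbf{(Resonance.)} Suppose that $\omega^\ell=1$ for some $\ell\ge1$. For every loss,
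detuning, encoding and seed, the Taylor coefficients of the state \eqref{eq:state} of order at
most $\nu$ span a space of dimension at most
\[
\ell^{\,2(M-1)}\binom{\nu+4}{4}.
\]
In particular, for $M=5+\lfloor6\log_2\ell\rfloor$ and $\nu=2\ell^2M$, some $\nu$-jet is not the
jet of the expectation value of any observable.
\end{enumerate}
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dich}
There is a loop with Kerr phase $\chi$ that realizes all kernels of every finite order
and depth if and only if $\chi/2\pi$ is irrational. In that case almost every loop with
this phase does so, and $\dstar(M,\nu)=\Theta(M^{\nu/2})$ for each fixed even $\nu$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Clause (a).} The lower bound follows from Proposition~\ref{prop:count}, since
$\binom{d+2}2\le(d+2)^2/2$ and $\binom{M+\nu}\nu\ge M^\nu/\nu!$.

For the upper bound put $n=n(M,j)$. Since $b_1\ne0$, the substitution $w_m=b(u_m)-1$ is
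invertible on jets. By Lemma~\ref{lem:mult}, for each multi-index $\alpha$ with
$|\alpha|\le j$ there is a combination $F_\alpha$ of $\psi_0,\dots,\psi_{n-1}$ with
\[
F_\alpha=u^\alpha+O(|u|^{j+1}).
\]
Every monomial of degree at most $2j$ can be written as $u^{\alpha+\alpha'}$ with
$|\alpha|,|\alpha'|\le j$. As $u$ is real,
\[
F_\alpha\overline{F_{\alpha'}}=u^{\alpha+\alpha'}+O(|u|^{|\alpha|+|\alpha'|+1}).
\]
These products are triangular with respect to degree, so they span all $2j$-jets. They
are combinations of $\overline{\psi_p}\psi_q$ with $p+q\le2n-2<4\binom{M+j+1}j$.
Apply Lemma~\ref{lem:weak}(b), and take the union of the exceptional sets over $M$ and $j$.

\emph{Clause (b).} If $\omega^\ell=1$, replacing $p$ by $p+\ell$ multiplies
$\omega^{p(p-1)/2}$ by the constant $\omega^{\ell(\ell-1)/2}$. This sequence is thus a
combination of $\ell$ geometric sequences with ratios of modulus one. Hence $K$ is a linear
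combination of $\ell$ phase rotations $R_1,\dots,R_\ell$, and $T_g$ is a linear combination of the
$\ell^2$ maps
\[
\Gamma\rho=D(g)\,L(R_i\rho R_{i'}^\dagger)\,D(g)^\dagger .
\]

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in the four
operations of left and right multiplication by $a$ and $a^\dagger$. Their commutators are
scalars, so $\dim\mathcal P_k\le\binom{k+4}4$. All these maps act on $\bigcap_sX_s$, which
contains $\rho_g$.

Each $\Gamma$ satisfies $\Gamma\mathcal P_k\subset\mathcal P_k\Gamma$. For rotations and
displacements this is immediate. For the loss it follows from the identities
\[
L(a\rho)=\eta^{-1}aL(\rho),\qquad
L(a^\dagger\rho)=\eta\,a^\dagger L(\rho)+\eta^{-1}(1-\eta^2)L(\rho)a^\dagger
\]
and their adjoints, which are read off from \eqref{eq:loss}.

Now $T_{gb(u)}$ is $T_g$ followed by a displacement by $g(b(u)-1)$. The coefficient of $u^k$
in this displacement lies in $\mathcal P_k$. So each Taylor coefficient of
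\eqref{eq:state} of order at most $\nu$ has the form
\[
P_0T_gP_1T_g\cdots T_gP_{M-1}\rho_g,\qquad P_m\in\mathcal P_{k_m},\quad\sum_mk_m\le\nu .
\]
Expand the $M-1$ factors $T_g$ and move every $P_m$ to the left. The result lies in the
sum of the $\ell^{2(M-1)}$ spaces $\mathcal P_\nu\Gamma_1\cdots\Gamma_{M-1}\rho_g$. This proves
the dimension bound.

For the stated $M$ and $\nu$ we have $2^{M-4}>\ell^6$, so
\[
\binom{M+\nu}{\nu}\Big/\binom{\nu+4}4=\prod_{i=5}^M\frac{\nu+i}{i}
>(2\ell^2)^{M-4}>\ell^{\,2(M-1)} .
\]
The Taylor coefficients of the state are therefore linearly dependent. The
coefficients of every expectation value obey the same linear relation.
\end{proof}

\begin{remark}[Where resonance sets in]
If $\omega$ has exact order $\ell$, a generic loop is complete at every depth up to order
$2\ell-2$, and every loop fails by order $O(\ell^2\log\ell)$. Thus the resonances of a weak Kerr
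element, whose denominators are large, affect only very high orders.
\end{remark}

\section{From kernels to tasks}
\label{sec:tasks}

Matching kernels controls the output for small inputs on the window. We give two
consequences in the uniform norm. In both, an input $u_m\in[-1,1]$ is injected as
$\varepsilon u_m$, where $\varepsilon$ is a modulation depth.

\begin{corollary}[Input blocks]\label{cor:block}
Fix one loop that is complete at all orders and depths. For every $M$, every continuous
$y:[-1,1]^M\to\mathbb R$ and every $\delta>0$, there are $\varepsilon>0$ and a readout that
computes $y(u)$ from the state $\rho(\varepsilon u)$ with uniform error at most $\delta$.
\end{corollary}

\begin{proof}
By the Weierstrass theorem we may take $y$ to be a polynomial, of degree $\nu$ say. At the fixed
degree $\dstar(M,\nu)$, choose the readout whose $\nu$-jet is $y(\,\cdot/\varepsilon)$, using a fixed
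linear right inverse of the map from readouts to jets. Its weights are
$O(\varepsilon^{-\nu})$. The Taylor remainder of each feature at $\varepsilon u$ is
$O(\varepsilon^{\nu+1})$, so the error is $O(\varepsilon)$.
\end{proof}

For an uninterrupted stream, the lags beyond the window must also be suppressed. At
second order this costs about a factor of two in degree, together with a weak seed.

\begin{corollary}[Input streams]\label{cor:stream}
Let $\chi\notin2\pi\mathbb Z$, let $\lambda$ be outside the countable set of
Lemma~\ref{lem:rung}, and fix any encoding. Let $y$ be a real polynomial of degree at most two
in $u_0,\dots,u_{M-1}$, and let $0<\delta<1/2$. There are $\varepsilon,g>0$ and a readout of degree
\[
2M+O\big(\sqrt{\log(1/\delta)}\,\big)
\]
whose output is within $\delta$ of $y(u)$ for every infinite history $u\in[-1,1]^{\mathbb N}$.
The implied constant depends only on $\eta$ and $y$.
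\end{corollary}

\begin{proof}
Take $k\ge M$ and put $\Pi(x)=\prod_{p=1}^k(1-\lambda_px)$. For $i<M$, let $N_i$ be
$x^i\Pi(x)$ with the terms of degree at least $k$ removed. By partial fractions,
\[
\frac{N_i(x)}{\Pi(x)}=\sum_{m\ge0}s_{im}x^m,\qquad s_{im}=\sum_{p=1}^kt_{ip}\lambda_p^m
\]
for suitable $t_{ip}$. Let $B=\prod_{p\ge1}(1-\eta^p)^{-1}$. The coefficients of $1/\Pi$ have
$\ell^1$ norm at most $B$, and the coefficient of $x^r$ in $\Pi$ has modulus at most
$B\eta^{r(r+1)/2}$. The removed terms are those with $r\ge k-i$. Hence
\[
\sum_{m\ge0}|s_{im}-\delta_{im}|\le C_\eta\,\eta^{(k-M)^2/2}.
\]
By \eqref{eq:rung}, uniformly over all histories,
\[
F_i:=\sum_{p=1}^k\frac{t_{ip}}{\varepsilon b_1c_p}\,\varphi_p=\sum_{m\ge0}s_{im}u_m+O(\varepsilon).
\]
In $y$, replace each linear term $u_i$ by $F_i$ and each product $u_iu_{i'}$ by
$F_i\overline{F_{i'}}$, and take the real part. This is a combination of
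$\overline{\psi_p}\psi_q$ with $p,q\le k$. Choose $k=M+O(\sqrt{\log(1/\delta)})$, and then
$\varepsilon$, so that it is within $\delta/2$ of $y$. Finally choose $g$ so small that
\eqref{eq:weak} turns it into a degree-$2k$ readout with a further error of at most $\delta/2$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

A fixed Kerr loop offers more than some kernels of high rank. For a generic irrational
Kerr phase it offers every kernel on every finite window, which no reservoir with
finitely many smooth state coordinates can do. The extra coordinates are the rungs of the
Fock ladder, and readout degree determines how many of them can be seen. At second
order the loop meets the counting bound exactly. At every even order it meets the bound
up to a factor depending only on the order.

\paragraph{Scope.}
All results concern exact expectation values. The weak-seed constructions use weights
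as large as $g^{-d}$, and we give no useful bound on the number of shots. The lower
bounds on degree and the resonance obstruction concern linear readouts of one mode at
one time. They do not cover tapped histories, or the products of cumulants allowed
in~\cite[Eq.~(5)]{soh2026}. The positive results apply to those larger classes as they
stand. Completeness says nothing about lags outside the window, which we control only
in Corollary~\ref{cor:stream}. Proposition~\ref{prop:count} excludes Gaussian and
noiseless mean-field reservoirs. It does not exclude a noisy classical oscillator read
through its full distribution, and we claim no advantage over one.

\paragraph{Open questions.}
(i) For odd $\nu$ our bounds on $\dstar$ are of order $M^{\nu/2}$ and $M^{(\nu+1)/2}$. Which is
closer to the truth? (ii) For a straight-line encoding and $M\ge2$, we have not decided between
$\dstar(M,2)=M$ and $M+1$. (iii) At a resonance of order $\ell$, the first incomplete order
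of a generic loop lies between $2\ell-1$ and $O(\ell^2\log\ell)$, and its value is unknown.
(iv) Does Corollary~\ref{cor:stream} extend to targets of order three and higher?

\appendix
\section{The steady state}
\label{app:steady}

We prove Lemma~\ref{lem:steady}.

\emph{Compactness and analyticity.} The gate $K$ acts isometrically on $X_s$. Define $s'>s$
by $\eta^2s'^2+1-\eta^2=s^2$. By \eqref{eq:loss}, the Cauchy--Schwarz inequality and the
binomial theorem,
\[
\|L(\ket p\bra q)\|_{X_{s'}}\le(\eta^2s'^2+1-\eta^2)^{(p+q)/2}=s^{p+q}.
\]
So $L$ is bounded from $X_s$ to $X_{s'}$.

Let $s_1>s_2>1$. The inclusion $X_{s_1}\subset X_{s_2}$ is compact. The inequality
$\binom nj\le(1+x)^nx^{-j}$, with $x>0$ small, shows that left or right multiplication by
$a^j$ or $a^{\dagger j}$ has norm at most $C^j\sqrt{j!}$ from $X_{s_1}$ to $X_{s_2}$. The
exponential series of these operations are therefore entire, and each loses an arbitrarily
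small amount of weight. Write the displacement in normal order and divide the gain
from $s$ to $s'$ among its four operator factors and one compact inclusion. This shows that
$T_\beta$ is compact on $X_s$ and entire in $(\beta,\bar\beta)$.

\emph{Loss is strictly contracting.} Let $\Delta=\Delta_+-\Delta_-$ be a nonzero traceless
Hermitian trace-class operator, split into positive and negative parts. Suppose that
$\|L\Delta\|_1=\|\Delta\|_1$. Then $L\Delta_+$ and $L\Delta_-$ have orthogonal supports. Choose
unit eigenvectors $x$ of $\Delta_+$ and $y$ of $\Delta_-$ with positive eigenvalues. The Kraus
operators $L_j$ of $L$ then satisfy $\langle L_ix,L_jy\rangle=0$ for all $i,j$.

These numbers are the matrix elements of the image of $\ket y\bra x$ under the
complementary channel, which is pure loss with amplitude transmissivity
$\sqrt{1-\eta^2}>0$. That channel is injective, because it rescales the characteristic
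function and multiplies it by a Gaussian. So $\ket y\bra x=0$, a contradiction. Since the
other factors of $T_g$ are unitary, $\|T_g\Delta\|_1<\|\Delta\|_1$.

\emph{The spectrum.} Suppose that $T_g$ has spectral radius at least one on the traceless
subspace. By compactness it has a traceless eigenvector $Y$ with eigenvalue $\zeta$,
$|\zeta|\ge1$. Channels do not increase the trace norm, so $|\zeta|=1$. After multiplying
$Y$ by a phase, we may assume that $\Delta=Y+Y^\dagger\ne0$. The iterates
$T_g^n\Delta=\zeta^nY+\bar\zeta^nY^\dagger$ return arbitrarily close to $\Delta$. This
contradicts $\|T_g^n\Delta\|_1\le\|T_g\Delta\|_1<\|\Delta\|_1$ for $n\ge1$.

Thus $1-T_g$ is invertible on traceless matrices, and
\[
\rho_g=\ket0\bra0+(1-T_g)^{-1}\big(T_g\ket0\bra0-\ket0\bra0\big)
\]
is the unique fixed point of trace one. It is real-analytic in $g$. It attracts every
state in $X_s$, including the vacuum, so it is a state and does not depend on $s$. \qed

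\end{document}
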